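# Limit theory for CoVaR-based dependence measures: arbitrary copulas, tail levels and sharp rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Leeuwenkamp (2023) introduced the local dependence measures $\iota$ and $\delta$. Under smoothness assumptions they proved asymptotic normality for their estimator of $\iota$, and left the case of $\delta$ open. We show that, for every distribution with continuous margins, both estimators are asymptotically normal at almost every pair of levels, with a two-piece normal limit where the measures vanish. For $\iota$ we also determine the accuracy of this approximation. Without any smoothness, the Kolmogorov errors $\Delta_n^*$ satisfy $\sum_n(\Delta_n^*)^2/n<\infty$ at almost every nondegenerate level, and the exponent 2 is optimal. Under a local condition that covers both tail dependence and tail independence, we prove a Berry–Esseen bound of optimal order $m^{-1/2}$, where $m$ is the smallest expected count in a $2\times2$ table. This bound holds uniformly into the tails, where the approximation is valid if and only if $m\to\infty$.

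***Keywords—*** Dependence measure, CoVaR, Empirical beta copula, Berry–Esseen bound, Tail dependence

***JEL—*** C14, C58  ***AMS 2020—*** 60F05, 62G20, 62G30, 62H20

## 1 Introduction

A correlation summarizes linear comovement over a whole distribution, whereas risk management mostly concerns comovement in distress. Hu and Leeuwenkamp (2023) measure the latter by comparing the CoVaR at levels $(\alpha,\beta)$ with its values under independence and under perfect dependence. This gives a rank-based measure $\iota$ and a companion $\delta$ on the scale of the payoff. Both are estimated through the empirical beta copula.

Their main statistical theorem states that the estimator of $\iota$ is consistent and asymptotically normal. It requires continuous partial derivatives of the copula, takes Hadamard differentiability of the functional as an assumption, and excludes independence. It gives no error bound, so it does not say how small the levels may be for a given sample. For $\delta$ they obtain only consistency, and they expect the limit to be a ratio of normal variables.

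In the copula literature, Segers (2012), Segers et al. (2017) and Berghaus and Segers (2018) prove weak convergence of empirical copula processes under continuous partial derivatives. Bücher et al. (2014) allow discontinuities on a null set by weakening the metric. These results do not bound the error of the normal approximation at its optimal order.

In the risk literature, Dimitriadis and Hoga (2022) treat parametric CoVaR models at fixed levels. Nolde et al. (2022) and Wang et al. (2026) reach small levels through parametric models for the joint tail. The closest nonparametric results are those of Zhong and Hou (2025) under tail dependence and Zhong (2026) under tail independence. They use unsmoothed ranks and second-order tail conditions. At $\alpha=\beta=k/n$ they normalize relative errors by $k^{3/2}/n$, which diverges only if $k\gg n^{2/3}$. These four papers also extrapolate beyond the data, which we do not attempt.

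We keep the estimators of Hu and Leeuwenkamp and strengthen their theorem in three ways.

1. **Arbitrary distributions.** The estimators of $\iota$ and $\delta$ have explicit limit laws at almost every level, assuming only continuous margins (Theorem 4.1.1).
2. **A sharp error bound for all copulas.** The approximation errors for $\iota$ are square summable on the logarithmic scale of sample sizes, with a bound that does not depend on the copula. No better summability holds (Theorem 4.2.1).
3. **The optimal rate, uniformly into the tails.** At regular levels the error is $O(m^{-1/2})$, without logarithmic factors, and $m\to\infty$ is necessary (Theorem 4.3.1). For Student copulas this gives a nondegenerate limit under the larger normalization $k/\sqrt n$, exactly when $k\gg n^{1/2}$. Theorem 4.3.2 proves normality for $\delta$ in the same range.

The main technical step is a Berry–Esseen inequality for the empirical beta copula itself (Proposition 6.1.3). Its standardized nonlinear remainder has the usual Bahadur order $m^{-1/4}$, so a bound based on the size of the remainder, as in Chen and Shao (2007), loses a square root. We instead condition on the margins of a $2\times2$ table, decouple the remainder from the one free cell count, and use that the remainder is nearly centred.

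Section 2 recalls the measures. Section 3 describes the estimators, the conditions on the levels and four test cases. Section 4 states the results and Section 5 concludes. All proofs are in the Appendix (Section 6).

## 2 Theory

### 2.1 Copulas and the CoVaR

Let $(X,Y)$ have continuous margins $F_X,F_Y$ and copula $C$. Put $U=F_X(X)$, $V=F_Y(Y)$ and $Q=F_Y^{-1}$. The function $Q$ is strictly increasing. We write $\bar x=1-x$. The variable $Z$ is standard normal, with distribution function $\Phi$ and density $\varphi$.

For a level $(\alpha,\beta)\in(0,1)^2$, let $\omega$ be the largest solution of $C(\alpha,\omega)=\alpha\beta$. Then $\mathrm{CoVaR}_{\alpha,\beta}(Y\mid X)=Q(\omega)$, and the Fréchet–Hoeffding bounds give (Bernardi et al., 2017)
$$\omega_-:=\alpha\beta\le\omega\le1-\alpha\bar\beta=:\omega_+.$$

A point $(u,v)$ cuts the unit square into four cells with probabilities
$$p_{11}=C(u,v),\quad p_{12}=u-p_{11},\quad p_{21}=v-p_{11},\quad p_{22}=1-u-v+p_{11}.$$
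Let $p$ be the smallest of these, and note that $u\bar u\ge p$ and $v\bar v\ge p$. For slopes $(a,b)\in[0,1]^2$ put
$$\xi=1\{U\le u,V\le v\}-a1\{U\le u\}-b1\{V\le v\},\qquad\sigma^2=\operatorname{Var}\xi.$$
The four values of $\xi-E\xi$ have alternating sum 1, so their squares sum to at least $1/4$. Hence
$$\sigma^2\ge p/4.\tag{1}$$
Unless stated otherwise, these quantities refer to $(u,v)=(\alpha,\omega)$ and $(a,b)=\nabla C(\alpha,\omega)$. In that case
$$p=\min(\alpha\beta,\ \alpha\bar\beta,\ \omega-\omega_-,\ \omega_+-\omega).$$

### 2.2 Dependence measures

**Definition 2.2.1** (Hu and Leeuwenkamp, 2023). Let $\omega_*=\omega_-$ if $\omega\le\beta$ and $\omega_*=\omega_+$ otherwise. Then
$$\iota=\psi(\omega):=\frac{\beta-\omega}{|\beta-\omega_*|},\qquad\delta=\frac{Q(\beta)-Q(\omega)}{d},\qquad d=|Q(\beta)-Q(\omega_*)|.$$

As a function on $\mathbb R$, $\psi$ is strictly decreasing and linear on each side of $\beta$. We have $p>0$ exactly when $|\iota|<1$. These are the lower tail measures. The upper tail measures arise from $(-X,-Y)$ at the level $(\bar\alpha,\bar\beta)$, up to the choice of left- or right-continuous quantiles, which affects none of the proofs. We therefore treat only the lower tail.

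## 3 Methodology

### 3.1 Estimation

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$. Let $S\sim\mathrm{Bin}(n,u)$ and $T\sim\mathrm{Bin}(n,v)$ be independent of each other and of the sample. The empirical beta copula is
$$\hat C(u,v)=\frac1n\,E_{S,T}\,\#\{i:\operatorname{rank}X_i\le S,\ \operatorname{rank}Y_i\le T\}.\tag{2}$$
It is a copula (Segers et al., 2017), and $\hat C(\alpha,\cdot)$ is strictly increasing. So $\hat C(\alpha,\hat\omega)=\alpha\beta$ has a unique solution $\hat\omega\in[\omega_-,\omega_+]$, and
$$\{\hat\omega\le w\}=\{\hat C(\alpha,w)\ge\alpha\beta\}.\tag{3}$$
The estimators $\hat\iota$ and $\hat\delta$ substitute $\hat\omega$ and $\hat Q(q)=Y_{(\lceil nq\rceil)}$ in Definition 2.2.1, with $0/0=0$.

We call $m=np$ the *effective sample size*. The approximation error is measured by
$$\Delta_n(s)=\sup_z|P(\hat\omega\le\omega+sz)-\Phi(z)|,\qquad\Delta_n^*=\inf_{s>0}\Delta_n(s).$$
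By monotonicity, $\Delta_n(s)$ is also the Kolmogorov distance between $\hat\iota$ and $\psi(\omega+sZ)$. If $\iota\ne0$, the law of $\psi(\omega+sZ)$ is within $\Phi(-|\omega-\beta|/s)$ of $N(\iota,\psi'(\omega)^2s^2)$. If $\iota=0$, it is two-piece normal.

**Definition 3.1.1.** A level is *admissible* if $C$ is differentiable at the single point $(\alpha,\omega)$ and $b>0$. It is *$\delta$-admissible* if, in addition, $Q$ is differentiable at $\omega,\beta,\omega_-$ and $\omega_+$.

For the tails we need a quantitative condition on the scale of the levels. Put $\|(x,y)\|=|x|/(\alpha\bar\alpha)+|y|/(\omega\bar\omega)$.

**Definition 3.1.2.** Let $\Lambda\ge1$. A level is *$\Lambda$-regular* if $p>0$, $C$ is differentiable on the box
$$\mathcal R=\{(x,y):|x-\alpha|\le\alpha\bar\alpha/(4\Lambda),\ |y-\omega|\le\omega\bar\omega/(4\Lambda)\},$$
and the following hold.

- **(R1)** On $\mathcal R$, the functions $\partial_1C$ and $\partial_2C$ are Lipschitz for $\|\cdot\|$, with constants $\Lambda a\bar a$ and $\Lambda b\bar b$ respectively.
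- **(R2)** $b\,\omega\bar\omega\ge p/\Lambda$.

Condition (R1) limits how quickly the conditional distributions change, and (R2) says that $\omega$ is well identified. No limiting tail model is assumed.

### 3.2 Test cases

**Proposition 3.2.1.** In each row below, all the listed levels are $\Lambda$-regular with a single $\Lambda$. The constants $\Lambda$, $\alpha_0>0$, $\beta_0>0$ and those implicit in $\asymp$ depend only on the parameters of the copula.

| Copula | Levels | Effective sample size |
|---|---|---|
| Independence | all | $m\asymp n\alpha\bar\alpha\beta\bar\beta$ |
| Student, $\nu>0$, $-1<\varrho<1$ | $\alpha\le1/2$, $\beta\le\beta_0$ | $m\asymp n\alpha\beta$ |
| Clayton, $\theta>0$ | $\alpha,\beta\le1/2$ | $m\asymp n\alpha\beta^{1+\theta}$ |
| Gaussian, $0\le\varrho<1$ | $\alpha=\beta\le\alpha_0$ | $m=n\min(\alpha^2,\omega-\alpha^2)$ |

The Student and Clayton copulas are tail dependent. The other two are tail independent.

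## 4 Results

### 4.1 Limit laws for arbitrary distributions

Write $\mathbb G_nf=n^{-1/2}\sum_i(f(U_i,V_i)-Ef)$. At a $\delta$-admissible level put $\zeta=(\zeta_1-\zeta_2-\zeta_3)/d$, where
$$\zeta_1=\frac{Q'(\omega)}b1\{U\le\alpha\}\big(1\{V\le\omega\}-a\big),$$
$$\zeta_2=(1-|\delta|)Q'(\beta)1\{V\le\beta\},\qquad\zeta_3=|\delta|Q'(\omega_*)1\{V\le\omega_*\}.$$

**Theorem 4.1.1.** Let $(X,Y)$ have any distribution with continuous margins.

1. Lebesgue-almost every level is $\delta$-admissible.
2. At an admissible level, $\hat\iota\to\iota$ almost surely and $\sqrt n(\hat\omega-\omega)=-\mathbb G_n\xi/b+o_P(1)$. If $\iota\ne0$, then $\sqrt n(\hat\iota-\iota)\rightsquigarrow N(0,\psi'(\omega)^2\sigma^2/b^2)$.
3. At a $\delta$-admissible level, $\hat\delta\to\delta$ almost surely. If $\iota\ne0$, then $\sqrt n(\hat\delta-\delta)=\mathbb G_n\zeta+o_P(1)\rightsquigarrow N(0,\operatorname{Var}\zeta)$.
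4. If $\iota=0$, the limits in parts 2 and 3 are, respectively,
$$\frac\sigma b\Big(\frac{Z^+}{\bar\alpha\beta}-\frac{Z^-}{\bar\alpha\bar\beta}\Big),\qquad\frac{\sigma Q'(\beta)}b\Big(\frac{Z^+}{Q(\beta)-Q(\omega_-)}-\frac{Z^-}{Q(\omega_+)-Q(\beta)}\Big).$$
5. Let $C$ be continuously differentiable on $(0,1)^2$, and let $\mathcal K$ be a compact set of admissible levels with $\iota\ne0$. Then $\sqrt n(\hat\iota-\iota)$ converges weakly in $\ell^\infty(\mathcal K)$ to a centred Gaussian process. So does $\sqrt n(\hat\delta-\delta)$ if $Q$ is continuously differentiable.

Zero variances are allowed, and they occur for example under comonotonicity. No ratio of normal variables appears in part 3, because the denominator of $\hat\delta$ converges to $d>0$.

### 4.2 The approximation error for arbitrary copulas

**Theorem 4.2.1.**

1. For every $\eta\in(0,1)$ there is a constant $K_\eta$ with the following property. For every copula, outside a set of levels of area at most $\eta$,
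$$\sum_{n\ge1}\frac{(\Delta_n^*)^2}n\le K_\eta\qquad\text{whenever }|\iota|\le1-\eta.$$
In particular, the series converges at almost every level with $|\iota|<1$.
2. Let $\varepsilon_k>0$ and $\sum_k\varepsilon_k^2\le1$. There are integers $n_k$ with $n_{k+1}>4n_k$, which may be taken to grow arbitrarily fast, and a copula with density between $1/2$ and $3/2$, such that
$$\liminf_{k\to\infty}\ \varepsilon_k^{-1}\min_{n_k\le n\le4n_k}\Delta_n^*>0$$
on a set of levels of positive area.

At the levels covered by part 1, the sample sizes with error above $t$ thus have total weight $\sum1/n$ at most $K_\eta/t^2$, whatever the copula. Part 2, with $\varepsilon_k\asymp1/(\sqrt k\log(k+1))$, shows that no exponent below 2 works. It also shows that no rate of convergence holds for all copulas, even at almost every level.

### 4.3 The optimal rate and tail levels

Let $s_n=\sigma/(b\sqrt n)$ be the asymptotic standard error of $\hat\omega$.

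**Theorem 4.3.1.** There is a constant $K_\Lambda$ such that, for every $n$, every copula and every $\Lambda$-regular level,
$$\Phi(-32\Lambda\sqrt m)\le\Delta_n(s_n)\le\frac{K_\Lambda}{\sqrt m}.$$
Consequently, along any sequence of copulas and $\Lambda$-regular levels, $\Delta_n(s_n)\to0$ if and only if $m\to\infty$. The exponent $1/2$ is optimal: there are a copula and a fixed regular level with $\Delta_n(s_n)\ge n^{-1/2}$ for all large $n$.

For $\alpha=\beta\to0$, the approximation is therefore valid exactly when $\alpha\gg n^{-1/2}$ under the independence and Student copulas. Under the Clayton copula the condition is $\alpha\gg n^{-1/(2+\theta)}$. Strong dependence raises the threshold because few observations have $Y$ in distress while $X$ is not.

**Theorem 4.3.2.** Let the levels depend on $n$ and be $\Lambda$-regular, with $\beta\le1/2$ and $n\alpha\beta\to\infty$. Suppose that $(1+c_0)\alpha\beta\le\omega\le\beta/(1+c_0)$ for a constant $c_0>0$. Suppose also that $Q$ has a positive derivative and that $Q'(q')/Q'(q)\to1$ as $q'/q\to1$, uniformly in $q\le1/2$. Then
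$$\sqrt n(\hat\delta-\delta)/\sqrt{\operatorname{Var}\zeta}\rightsquigarrow N(0,1).$$

No moment of $Y$ is required. The conditions on the copula hold for every Student copula at all sufficiently small levels.

## 5 Conclusion

The estimators of $\iota$ and $\delta$ have normal or two-piece normal limits at almost every level of every distribution with continuous margins. For $\iota$, the error has a sharp bound both over all copulas and at regular levels.

In applications the relevant quantity is $m\le n\alpha\beta$. With the roughly 2310 observations per window used by Hu and Leeuwenkamp (2023), $n\alpha\beta$ is about 23 at the 10% level, 5.8 at the 5% level and 0.23 at the 1% level. Our results give no support to normal-theory inference at the last of these.

Error rates for $\hat\delta$, numerical values of the constants and serially dependent data are not covered here.

## 6 Appendix

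The positive constants $K$ and $c$ may change from line to line. We extend $C$ to $\mathbb R^2$ as a distribution function, so it is 1-Lipschitz in each variable. Put $h=n^{-1/2}$ and $\mathbb B_n(u,v)=\mathbb G_n1\{U\le u,V\le v\}$. Uniform order statistics with indices $0$ and $n+1$ equal $0$ and $1$.

### 6.1 Empirical beta copula

In this subsection the constants are absolute. We use the following published results.

- **(F1)** (Berry–Esseen.) Consider a sum of independent variables, each within 1 of its mean, with total variance $\tau^2$. Its Kolmogorov distance to the normal law with the same mean and variance is at most $K/\tau$. In particular, its atoms are at most $K/\tau$. Its $L^1$-Wasserstein distance to that normal law is at most $K$ (Goldstein, 2010).
- **(F2)** (Kou and Ying, 1996.) Given the margins of a multinomial $2\times2$ table, a cell count is distributed as a sum of independent Bernoulli variables.
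- **(F3)** (Yurinskii's coupling; Pollard, 2002, Chapter 10.) Consider a sum of independent centred vectors in $\mathbb R^3$ whose third absolute moments add up to $\gamma$. For each $\epsilon>0$ it can be coupled with a centred Gaussian vector of the same covariance so that their distance exceeds $3\epsilon$ with probability at most $K\gamma\epsilon^{-3}(1+|\log(\gamma\epsilon^{-3})|)$.

The first lemma follows the oscillation method of Bahadur (1966) and Stute (1984), without linearizing $C$.

**Lemma 6.1.1.** With probability at least $1-Kn^{-2}$ we have $\sup|\mathbb B_n|\le\log n$ and, for all $(u,v)\in[0,1]^2$ and $|t|\le\log n$ with $w=v+ht\in[0,1]$,
$$\hat C(u,w)=h\mathbb B_n(u,v)+E_ZC(u+hy_1,v+hy_2)+O(n^{-2/3}),\tag{4}$$
$$V_{(\lceil nw\rceil)}=w-h\mathbb B_n(1,v)+O(n^{-2/3}).\tag{5}$$
Here $y_1=\sqrt{u\bar u}Z_1-\mathbb B_n(u,1)$ and $y_2=t+\sqrt{v\bar v}Z_2-\mathbb B_n(1,v)$, and $E_Z$ integrates over independent standard normal $Z_1,Z_2$.

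*Proof.* An increment of $\mathbb B_n$ over a sup-distance at most $5h\log n$ has variance at most $10h\log n$. Apply Bernstein's inequality on the grid of mesh $1/n$, and monotonicity between grid points. This gives an event of the stated probability on which $\sup|\mathbb B_n|\le\log n$ and all increments over distances at most $4h\log n$ are at most $n^{-1/6}$.

On this event, the identity $V_{(k)}=k/n-h\mathbb B_n(1,V_{(k)})$ gives
$$V_{(k)}=k/n-h\mathbb B_n(1,v)+O(n^{-2/3})\quad\text{if }|k/n-v|\le3h\log n,$$
and likewise for $U_{(k)}$. This proves (5).

By (2), $\hat C(u,w)=E_{S,T}(C+h\mathbb B_n)(U_{(S)},V_{(T)})$ with $T\sim\mathrm{Bin}(n,w)$. By Hoeffding's inequality, $S/n$ and $T/n$ are within $h\log n$ of their means except with probability $O(1/n)$. Hence
$$\hat C(u,w)=h\mathbb B_n(u,v)+E_{S,T}C\big(S/n-h\mathbb B_n(u,1),\,T/n-h\mathbb B_n(1,v)\big)+O(n^{-2/3}).$$
By (F1), replacing $S$ and $T$ by normal variables costs $O(1/n)$. Replacing $\sqrt{w\bar w}$ by $\sqrt{v\bar v}$ costs $O(h\sqrt{h\log n})$. ∎

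The next lemma is the decoupling step. It allows the perturbation $R_N$ to depend on $N$.

**Lemma 6.1.2.** Let $N$ be a finite sum of independent Bernoulli variables with variance $\tau^2>0$. Let $(R_k)$ be a square-integrable random sequence, indexed by the support of $N$ and independent of $N$. Put $e_k=\max|R_{k\pm1}-R_k|$, the maximum being over neighbours in the support. Then
$$\sup_x|P(N+R_N\le x)-P(N\le x)|\le K\Big(\frac{1+|ER_N|}\tau+\frac{ER_N^2}{\tau^2}+Ee_N\Big).$$

*Proof.* Let $F$ be the distribution function of $N$, let $\pi_k=P(N=k)$, and let $o$ be a mode. The sequence $(\pi_k)$ is log-concave, and $\pi_o\le K/\tau$ by (F1). First condition on $(R_k)$.

Call $k$ *bad* if exactly one of $k+R_k$ and $k+R_o$ is at most $x$. A bad $k$ satisfies $|k+R_o-x|\le|R_k-R_o|$. For $0<t<\pi_o$, the set $I_t=\{k:\pi_k>t\}$ is an interval containing $o$. Thus $|R_k-R_o|\le\sum_{l\in I_t}e_l$ on $I_t$, and $I_t$ has at most $1+2\sum_{l\in I_t}e_l$ bad points. Integrating over $t$ gives
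$$\sum_{k\text{ bad}}\pi_k\le\pi_o+2\sum_l\pi_le_l.$$

For $l\ge o$ and $j\ge0$, log-concavity gives $\pi_o\pi_{l+j}\le\pi_l\pi_{o+j}$. Summing over $j$ gives $\pi_oP(N\ge l)\le\pi_l$. Similarly, $\pi_oP(N\le l)\le\pi_l$ for $l\le o$. Telescoping $R_k-R_o$, we obtain
$$\sum_k\pi_k|F(x-R_k)-F(x-R_o)|\le\pi_o\Big(1+\sum_k\pi_k|R_k-R_o|\Big)\le\pi_o+\sum_l\pi_le_l.$$
Taking expectations in the two displays yields
$$|P(N+R_N\le x)-EF(x-R_N)|\le2\pi_o+3Ee_N.$$
Finally, replace $F$ by its normal approximation, at cost $K/\tau$, and expand to second order around $x$. ∎

**Proposition 6.1.3.** Fix any copula, a point $(u,v)$ with $m=np>0$, and slopes $(a,b)\in[0,1]^2$. Put $h_1=\sqrt{u\bar u/n}$, $h_2=\sqrt{v\bar v/n}$ and
$$r(x,y)=C(x,y)-C(u,v)-a(x-u)-b(y-v).$$
Let $\epsilon\ge m^{-1/2}$. Suppose that, for all $g\ge1$, all cells $ij$, and all $(x,y)\in[0,1]^2$ with $|x-u|\le gh_1$ and $|y-v|\le gh_2$,
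$$|p_{ij}(x,v)-p_{ij}|\vee|p_{ij}(u,y)-p_{ij}|\le\epsilon g^2p_{ij},\tag{6}$$
$$n|r(x,y)|\le\epsilon g^2\sqrt m.\tag{7}$$
Then
$$\sup_z\big|P\big(\sqrt n(\hat C-C)(u,v)\le\sigma z\big)-\Phi(z)\big|\le K\epsilon.$$

*Proof.* We may assume that $\epsilon$ is below a small absolute constant, so that $m$ is large. Let $N_{ij}$ be the cell counts, and put $N=N_{11}$, $A=N_{11}+N_{12}$ and $B=N_{11}+N_{21}$.

*Step 1: decomposition.* Take $S,T$ as in (2). Let $x^*=U_{(S+1)}$ if $S\ge A$ and $x^*=U_{(S)}$ otherwise. Let $D_1$ consist of the $|S-A|$ observations with $U_i$ strictly between $u$ and $x^*$, and let $J_1$ count those among them with $V_i\le v$. Define $y^*,D_2,J_2$ symmetrically from $T$ and $B$. We have
$$1\{\operatorname{rank}X_i\le S\}=1\{U_i\le u\}+\operatorname{sgn}(S-A)1\{i\in D_1\}.$$
Multiplying by the analogous identity for $Y_i$ shows that the count in (2) equals $N+a(S-A)+b(T-B)+R^*$, where
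$$R^*=\pm(J_1-a|D_1|)\pm(J_2-b|D_2|)\pm|D_1\cap D_2|.$$
The three signs are those of $S-A$, of $T-B$ and of their product. Averaging over $S$ and $T$,
$$n(\hat C-C)(u,v)=\sqrt n\,\mathbb G_n\xi+R,\qquad R=E_{S,T}R^*.\tag{8}$$

Let $G$ be the least positive integer with $|x^*-u|\le Gh_1$ and $|y^*-v|\le Gh_2$. The event $x^*>u+gh_1$ requires $u+gh_1<1$ and $\#\{U_i\le u+gh_1\}\le S$. The difference of these independent binomial variables has mean $g\sqrt{nu\bar u}$ and variance at most $2nu\bar u+g\sqrt{nu\bar u}$. Also $nu\bar u\ge m\ge1$. Bernstein's inequality, applied in all four directions, therefore gives $P(G>g)\le Ke^{-cg}$.

We will use the following consequence twice. Let $\Gamma_g$ be deterministic sets of probability at most $\lambda g^2/n$, where $\lambda\ge1$, and let $\#\Gamma_g$ count the observations in $\Gamma_g$. Then
$$E(\#\Gamma_G)^2\le\sum_g\big(E(\#\Gamma_g)^4\big)^{1/2}P(G=g)^{1/2}\le K\lambda^2.\tag{9}$$

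*Step 2: moments.* We claim that
$$ER^2\le K\epsilon m,\qquad E\big|E[R\mid A,B]\big|\le K\epsilon\sqrt m.\tag{10}$$
By Jensen's inequality and the tower property, it suffices to prove these bounds for each term of $R^*$.

The mass of a rectangle is the alternating sum of $r$ at its corners. By (7), the box $\{|x-u|\le gh_1,\ |y-v|\le gh_2\}$ thus has mass at most $4\epsilon\sqrt m\,g^2/n$. By (9), $|D_1\cap D_2|$ has $L^2$ norm at most $K\epsilon\sqrt m$. This settles the third term. By symmetry it remains to treat the first.

Put $\ell=|D_1|$ and condition on $\mathcal F=\sigma(S,A,x^*)$. Split the sample into $D_1$, the observations on the opposite side of $u$, and the rest. These groups are conditionally independent, and the first two are i.i.d. samples from their respective strips. In particular,
$$J_1\mid\mathcal F\sim\mathrm{Bin}(\ell,q),\qquad q=\frac{C(x^*,v)-C(u,v)}{x^*-u}.$$

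Let $\kappa=1\{\ell\ge4\}\,\ell/(n|x^*-u|)$. Given $(S,A)$ with $S\ge A$, the variable $(x^*-u)/\bar u$ is the $(\ell+1)$-th order statistic of $n-A$ uniforms. For $\ell\ge4$ its inverse fourth moment is $\binom{n-A}4/\binom\ell4$. Hence $E[\kappa^4\mid S,A]\le11((n-A)/(n\bar u))^4$. The case $S<A$ is symmetric, so $E\kappa^4\le K$.

For $i=1,2$ we have
$$q|x^*-u|=|p_{i1}(x^*,v)-p_{i1}|,\qquad\bar q|x^*-u|=|p_{i2}(x^*,v)-p_{i2}|.$$
Thus (6), applied to the smallest cell, and (7) give
$$\ell q\bar q\le3+\kappa G^2\epsilon m,\qquad\ell|q-a|\le3+\kappa G^2\epsilon\sqrt m.$$
So $\|\ell q\bar q\|_2\le K\epsilon m$ and $\|\ell(q-a)\|_2\le K\epsilon\sqrt m$. The first bound in (10) follows.

For the second, let $B'$ count the observations on the opposite side of $u$ with $V_i\le v$. Given $\mathcal F$, it is $\mathrm{Bin}(A,p_{11}/u)$ or $\mathrm{Bin}(n-A,p_{21}/\bar u)$. Its conditional variance is at least $m/4$ on the event $\{A\ge nu/2,\ n-A\ge n\bar u/2\}$, whose complement has probability at most $K/m$. By (F1), its largest conditional atom $\pi'$ satisfies $\|\pi'\|_2\le Km^{-1/2}$.

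Let $|f|\le1$. Since $B'$ is unimodal, $E[f(A,B)\mid\mathcal F,J_1]$ is $2\pi'$-Lipschitz in $J_1$. Therefore
$$\big|E[f(A,B)(J_1-\ell q)\mid\mathcal F]\big|\le2\pi'\ell q\bar q.$$
The right side has mean at most $K\epsilon\sqrt m$, and the sign of the first term of $R^*$ is $\mathcal F$-measurable. Adding the bound on $\ell(q-a)$ and taking the supremum over $f$ proves (10).

*Step 3: changing the table.* Generate the sample by drawing the table and, independently, four i.i.d. sequences from the conditional laws of the four cells. Given $(A,B)$, let $\mathcal X_k$ consist of the first $k$, $A-k$, $B-k$ and $n-A-B+k$ terms of these sequences. Let $R_k$ be the remainder computed from $\mathcal X_k$. Then $R=R_N$, and $(R_k)$ is independent of $N$ given $(A,B)$. With $e_k$ as in Lemma 6.1.2, we claim that
$$Ee_N\le K\epsilon.\tag{11}$$

Passing from $\mathcal X_N$ to $\mathcal X_{N\pm1}$ deletes two observations and adds two. For fixed $S,T$, the set $D_1$ consists of a fixed number of observations nearest to $u$ on a fixed side, and similarly for $D_2$. So $R^*$ changes by at most 8. It does not change at all unless one of the four observations lies in $\Gamma_G$, where $G$ is computed from $\mathcal X_N$ and
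$$\Gamma_g=\{|x-u|\le gh_1\}\cup\{|y-v|\le gh_2\}.$$

By (6), the part of $\Gamma_g$ in cell $ij$ has mass at most $2\epsilon g^2p_{ij}$. An added observation is independent of $(\mathcal X_N,S,T)$, so it lies in $\Gamma_G$ with probability at most $2\epsilon EG^2$. A deleted observation is exchangeable with the others in its cell. Its probability of lying in $\Gamma_G$ is therefore at most
$$P(N_{ij}<np_{ij}/2)+\frac2{np_{ij}}E\,\#(\Gamma_G\cap\text{cell }ij)\le\frac Km+K\epsilon,$$
by (9) with $\lambda=2\epsilon np_{ij}\ge1$. This proves (11).

*Step 4: the conditional variance.* Given $(A,B)$, the law of $N$ is
$$\pi_k\propto\frac{\big(p_{11}p_{22}/(p_{12}p_{21})\big)^k}{k!\,(A-k)!\,(B-k)!\,(n-A-B+k)!}.$$
Let $\tau^2$ be its variance. Call $k$ *central* if all four counts are at least $m/2$. For central $k$ and $1\le l\le\sqrt m$, the ratio $\pi_{k+l}\pi_{k-l}/\pi_k^2$ is a product of four factors of the form
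$$\frac{(j!)^2}{(j+l)!\,(j-l)!}\ge(1-l/j)^l\ge c,\qquad j\ge m/2.$$
Thus $\pi_{k+l}+\pi_{k-l}\ge c\pi_k$. Summing over $l$ gives $\pi_k\le K/\sqrt m$.

By Chebyshev's inequality, $P(N\text{ is not central})\le K/m$. So, outside a set of values of $(A,B)$ of probability $K/m$, the central values carry conditional mass at least $3/4$. Those within $2\tau$ of the conditional mean then carry mass at least $1/2$. Hence $(4\tau+1)K/\sqrt m\ge1/2$, which gives $\tau\ge c\sqrt m$.

*Step 5: conclusion.* Given $(A,B)$, the variable $\sqrt n\,\mathbb G_n\xi$ equals $N$ plus a constant. By (F2), Lemma 6.1.2 applies conditionally. Averaging its bound and using (8), (10), (11) and Step 4, the Kolmogorov distance between $n(\hat C-C)(u,v)$ and $\sqrt n\,\mathbb G_n\xi$ is at most $K\epsilon$. By (F1) and (1), the latter variable is within $K/\sqrt m$ of $N(0,n\sigma^2)$. ∎

### 6.2 Proofs

#### 6.2.1 Proof of Theorem 4.1.1

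*Part 1.* The map $\Theta(u,v)=(u,C(u,v)/u)$ is locally Lipschitz on $(0,1)^2$, has Jacobian $\partial_2C/u$, and sends $(\alpha,\omega)$ to $(\alpha,\beta)$. By the area formula, every measurable $E$ satisfies
$$|\Theta(E)|\le\int_E\frac{\partial_2C(u,v)}u\,du\,dv.\tag{12}$$
Let $E$ be the set of $(u,v)$ such that $C$ is not differentiable there, or $\partial_2C=0$ there, or $Q$ is not differentiable at $v$. By the differentiation theorems of Rademacher and Lebesgue, the integral vanishes. The conditions at $\beta,\omega_-,\omega_+$ hold almost everywhere by Fubini's theorem.

*Part 2.* Since $b>0$, the root $\omega$ is unique. By (4) and the Borel–Cantelli lemma, $\hat C\to C$ uniformly almost surely. Hence $\hat\omega\to\omega$ and $\hat\iota\to\iota$ almost surely.

The remainder of the linear approximation of $C$ at $(\alpha,\omega)$, at displacement $y$, is $o(|y|)$ and is bounded by $2|y|$. So (4) and dominated convergence give
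$$\sqrt n\big(\hat C(\alpha,\omega+ht)-\alpha\beta\big)=\mathbb G_n\xi+bt+o_P(1),$$
uniformly for bounded $t$. The expansion of $\hat\omega$ follows from (3), and the limit of $\hat\iota$ from the central limit theorem.

*Part 3.* Strong consistency follows from (5) and continuity of $Q$ at the four points. By (5), part 2 and differentiability of $Q$,
$$\sqrt n\big(\hat Q(\hat\omega)-Q(\omega)\big)=-\mathbb G_n\zeta_1+o_P(1),$$
$$\sqrt n(\hat Q-Q)(q)=-Q'(q)\mathbb B_n(1,q)+o_P(1),\qquad q\in\{\beta,\omega_-,\omega_+\}.$$
If $\iota\neq0$, then with probability tending to one $\hat\omega$ lies on the same side of $\beta$ as $\omega$. In that case the estimated denominator $\hat d$ satisfies
$$\hat d(\hat\delta-\delta)=-\big(\hat Q(\hat\omega)-Q(\omega)\big)+(1-|\delta|)(\hat Q-Q)(\beta)+|\delta|(\hat Q-Q)(\omega_*).\tag{13}$$
Since $\hat d\to d>0$, the claim follows.

*Part 4.* When $\omega=\beta$, the same expansions give
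$$\sqrt n(\beta-\hat\omega)=\mathbb G_n\xi/b+o_P(1),\qquad\sqrt n\big(\hat Q(\beta)-\hat Q(\hat\omega)\big)=Q'(\beta)\mathbb G_n\xi/b+o_P(1).$$
The sign of each numerator selects its denominator. Apply the continuous mapping theorem.

*Part 5.* By the implicit function theorem, $\omega$ is continuous on $\mathcal K$. So $b$ and $|\omega-\beta|$ are bounded away from zero there, and so is $d$. The linear approximations of $C$ and $Q$ are uniform on compact sets. As (4) and (5) are uniform too, so are all the expansions above. Their leading terms are bounded linear images of $\mathbb B_n$, and Donsker's theorem applies. ∎

#### 6.2.2 Proof of Theorem 4.2.1

Fix a level. Apply (F3), with $\epsilon=n^{-1/9}$, to $(\mathbb B_n(\alpha,\omega),\mathbb B_n(\alpha,1),\mathbb B_n(1,\omega))$, and call the resulting Gaussian vector $W=(W_0,W_1,W_2)$. By Lemma 6.1.1, outside an event of probability $Kn^{-1/9}$ we have $|W|\le K\log n$ and, for the values of $t$ in that lemma,
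$$\sqrt n\big(\hat C(\alpha,\omega+ht)-\alpha\beta\big)=W_0+E_Z\frac{C(\alpha+hy_1,\omega+hy_2)-\alpha\beta}h+O(n^{-1/9}).\tag{14}$$
Now $y=(\sqrt{\alpha\bar\alpha}Z_1-W_1,\ t+\sqrt{\omega\bar\omega}Z_2-W_2)$. The underlying vector of indicators takes four affinely independent values, so the covariance matrix of $W$ has eigenvalues between $cp$ and $K$.

*Part 1.* Constants may depend on $\eta$. We begin with an $L^2$ form of the square function estimate of Dorronsoro (1985). Let $f=\chi C$, where $\chi$ is a fixed smooth compactly supported function equal to 1 on $[-1,2]^2$. Let $a_n(x)$ and $b_n(x)$ be the forward difference quotients of $f$ at $x$, with step $h$, in the two coordinates. Put
$$r_n(x,y)=\frac{f(x+hy)-f(x)}h-a_n(x)y_1-b_n(x)y_2,\qquad\rho_n(x)^2=\int_{\mathbb R^2}r_n(x,y)^2e^{-|y|}dy.$$
The map $f\mapsto r_n(\cdot,y)$ has Fourier multiplier
$$h^{-1}\big[e^{ihy\cdot\tau}-1-y_1(e^{ih\tau_1}-1)-y_2(e^{ih\tau_2}-1)\big].$$
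Its modulus is at most $K(1+|y|)^2|\tau|\min(h|\tau|,1/(h|\tau|))$. Moreover, $\sum_nn^{-1}\min(|\tau|^2/n,\,n/|\tau|^2)\le3$. Plancherel's theorem gives
$$\int\sum_n\frac{\rho_n(x)^2}n\,dx\le K\|\nabla f\|_2^2\le K.\tag{15}$$

We discard three sets of levels.

- Discard the levels outside $[\eta/8,1-\eta/8]^2$. They have area at most $\eta/2$.
- Among the rest, discard those with $\sum_n\rho_n(\alpha,\omega)^2/n>M$. By (12), (15) and Markov's inequality, they have area at most $\eta/4$ for a suitable $M=M(\eta)$.
- Among the rest, discard those with $b_n(\alpha,\omega)<\kappa:=\eta^2/256$ for some $n$.

To bound the third set, fix $\alpha$ and let $\mu$ be the measure with distribution function $C(\alpha,\cdot)$. If $\beta$ is uniform, then $\omega$ has law $\mu/\alpha$. Each offending $\omega$ lies in an open interval $I\subset(-1,3)$ with $\mu(I)<\kappa|I|$. Any compact set of such points has a finite cover by these intervals with overlap at most two, so its $\mu$-measure is at most $8\kappa$. The third set thus has area at most $64\kappa/\eta=\eta/4$.

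Fix a remaining level with $|\iota|\le1-\eta$, so that $p\ge c$. We may assume that $n$ exceeds a constant depending on $\eta$. Write $a,b$ for the values of $a_n,b_n$ at $(\alpha,\omega)$, and put
$$\rho=\rho_n(\alpha,\omega)+n^{-1/9},\qquad t_0=-(W_0-aW_1-bW_2)/b.$$
Replacing $C$ by $f$ in (14) costs $O(n^{-1})$. Given $W$, the vector $y$ is Gaussian with variances in $[c,1/4]$. The Cauchy–Schwarz inequality therefore shows that the right side of (14) equals
$$b(t-t_0)+O\big(\rho e^{|W|+|t|}\big).$$

Let $\vartheta=K_1\rho e^{K_1|W|}$ with $K_1$ large. We have $|t_0|\le K|W|$ and $b\ge\kappa$. If $\vartheta\le1$, then $|W|\le(\log n)/(9K_1)$, so (14) applies at $t_0\pm\vartheta$ and takes opposite signs there. In that case $|\sqrt n(\hat\omega-\omega)-t_0|\le\vartheta$. Since $t_0$ is centred normal,
$$\Delta_n^*\le Kn^{-1/9}+P(\vartheta>1)+\sup_tP(|t_0-t|\le\vartheta).$$
The second term is at most $E\vartheta\le K\rho$. For the third, split according to $k-1\le|W|<k$. The linear form $t_0$ has norm at least 1, so bounding the density of $W$ on each shell gives
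$$P(|t_0-t|\le\vartheta)\le K\sum_{k\ge1}e^{-c(k-1)^2}k^2\rho e^{K_1k}\le K\rho.$$
Hence $\Delta_n^*\le K(\rho_n(\alpha,\omega)+n^{-1/9})$, which proves part 1.

*Part 2.* For an absolutely continuous distribution function $H$ on $[0,1]$ with $H'\le2$, the function
$$C(u,v)=uv+\min(u,\bar u)(H(v)-v)\tag{16}$$
is a copula. It equals $uH(v)$ for $u\le1/2$, and its density is $H'(v)$ or $2-H'(v)$.

Choose powers of two with $\ell_0=2$ and $\ell_k\ge\max(\ell_{k-1}^4,\varepsilon_k^{-9})$, and put $n_k=\ell_k^2$. On $[0,1]$ define $M_0=0$ and
$$M_k(v)=M_{k-1}(v)+\varepsilon_k\big(\tfrac14-M_{k-1}(v)^2\big)\operatorname{sgn}\sin(2\pi\ell_kv).$$
This is a martingale bounded by $1/2$ in absolute value. Its limit $M$ satisfies $\int M^2\le1/16$, so $|M|<1/2$ on a set of measure at least $3/4$. Take $H(v)=v+\int_0^vM$ in (16).

The function $M_{k-1}$ is constant between consecutive multiples of $1/(2\ell_{k-1})$. By the Borel–Cantelli lemma, almost every point is eventually farther than $\ell_k^{-1/2}$ from these multiples. Fix such a point $\omega$ with $M_k(\omega)\to M(\omega)\in(-1/2,1/2)$. Take $\alpha<1/2$ and $\beta=H(\omega)$. These levels have positive area because $H'\ge1/2$.

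For $n_k\le n\le4n_k$ put
$$\lambda=h\ell_k\in[\tfrac12,1],\quad\phi=\ell_k\omega,\quad b=\alpha(1+M_{k-1}(\omega)),\quad\gamma=\alpha\varepsilon_k\big(\tfrac14-M_{k-1}(\omega)^2\big).$$
Then $\gamma\asymp\varepsilon_k$, $n^{-1/9}=O(\gamma^2)$ and $\alpha/2\le b\le3/4$. Let $\langle x\rangle$ be the distance from $x$ to $\mathbb Z$. The primitive of $M-M_k$ vanishes at all multiples of $1/\ell_{k+1}$. So, for $|x|\le\ell_k^{1/2}$ and large $k$,
$$\alpha\frac{H(\omega+hx)-\beta}h=bx+\gamma\frac{\langle\phi+\lambda x\rangle-\langle\phi\rangle}\lambda+O(n^{-1}).$$
For fixed $t$, the right side of (14) is therefore $L+bt+\gamma g(t-W_2)+O(\gamma^2)$, where
$$L=W_0-\beta W_1-bW_2,\qquad g(x)=\frac{E\langle\phi+\lambda(x+\sqrt{\omega\bar\omega}Z)\rangle-\langle\phi\rangle}\lambda.$$
Put $\sigma^2=\operatorname{Var}L$. Conditioning on $W_2$ and expanding in $\gamma$ gives
$$P(\hat\omega\le\omega+ht)=\Phi(bt/\sigma)+\frac\gamma\sigma\varphi(bt/\sigma)\Gamma_n(t)+O(\gamma^2),\tag{17}$$
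where $\Gamma_n(t)=E[g(t-W_2)\mid L=-bt]$.

The variance of $W_0-\beta W_1$ and its covariance with $W_2$ both equal $\alpha\beta\bar\beta$. So, given $L=-bt$, the variable $t-W_2$ is normal with mean $t\,\bar b\alpha\beta\bar\beta/\sigma^2$ and a variance that does not depend on $t$. Thus $\Gamma_n$ is a Gaussian smoothing of a triangle wave, evaluated at a nonzero multiple of $t$.

Suppose that $\Delta_n^*=o(\gamma)$ along a sequence of such $n$. Pass to a subsequence on which $\lambda$ and $\phi$ modulo 1 converge. Since $b$ and $\sigma$ also converge, $\Gamma_n$ tends to a function $\Gamma$ of the same form. It is bounded. It is not constant, because Gaussian smoothing annihilates no Fourier coefficient.

By assumption, there are $c_n>0$ such that the left side of (17) is $\Phi(c_nbt/\sigma)+o(\gamma)$ for every $t$. Taking $t=1$ gives $c_n=1+O(\gamma)$. Expanding then gives $(c_n-1)bt/\gamma\to\Gamma(t)$ for every $t$. So $\Gamma$ is linear, which is a contradiction. ∎

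#### 6.2.3 Proof of Theorem 4.3.1

Constants may depend on $\Lambda$. We invert Proposition 6.1.3 through (3), as is done for sample quantiles by Reiss (1974).

*Consequences of regularity.* Put $a_1=a$, $a_2=\bar a$, $b_1=b$ and $b_2=\bar b$. By (R1), on $\mathcal R$ we have $|\partial_1p_{ij}|\in[a_j/2,3a_j/2]$ and $|\partial_2p_{ij}|\in[b_i/2,3b_i/2]$. Each cell probability is monotone in each variable and stays nonnegative on $\mathcal R$. Hence
$$a_j\alpha\bar\alpha\le8\Lambda p_{ij},\qquad b_i\omega\bar\omega\le8\Lambda p_{ij}.\tag{18}$$
In particular, $a\bar a\alpha\bar\alpha$ and $b\bar b\omega\bar\omega$ are at most $8\Lambda p$. For $\mathbf x,\mathbf x'\in\mathcal R$ it follows that
$$\begin{aligned}|p_{ij}(\mathbf x')-p_{ij}(\mathbf x)|&\le Kp_{ij}\|\mathbf x'-\mathbf x\|,\\ |C(\mathbf x')-C(\mathbf x)-\nabla C(\mathbf x)\cdot(\mathbf x'-\mathbf x)|&\le Kp\|\mathbf x'-\mathbf x\|^2.\end{aligned}\tag{19}$$

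Let $\xi_w$ and $\sigma_w$ refer to the point $(\alpha,w)$ and the gradient there, and put $t=|w-\omega|/(\omega\bar\omega)$. We claim that, for $t\le1/(8\Lambda)$,
$$\sigma^2\asymp p,\qquad\sigma_w^2=\sigma^2(1+O(t)).\tag{20}$$
Reflecting a coordinate changes $\xi$ only by a sign and a constant, and it preserves (R1) and (18). So we may assume that $p_{11}=p$. At any point $(u,v)$,
$$\operatorname{Var}\xi=p_{11}\bar p_{11}+a^2u\bar u+b^2v\bar v-2ap_{11}\bar u-2bp_{11}\bar v+2abp_{11}p_{22}-2abp_{12}p_{21}.$$
At $(\alpha,\omega)$ each of the seven terms is $O(p)$, by (18) and $p_{12}p_{21}\le\sqrt{u\bar uv\bar v}$. On moving to $(\alpha,w)$, each factor is multiplied by $1+O(t)$, by (R1) and (19). Together with (1), this proves (20).

*Upper bound.* We may assume that $m$ is large. Let $w=\omega+zs_n$ with $|z|\le m^{1/4}$. By (R2) and (20), $t\le K|z|/\sqrt m$. In particular $t\le1/(8\Lambda)$, and the cell probabilities at $(\alpha,w)$ are within a factor 2 of those at $(\alpha,\omega)$.

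We check (6) and (7) at $(\alpha,w)$, with its gradient as slopes and $\epsilon=K/\sqrt m$. Within $\mathcal R$ they follow from (19), since $\|(x-\alpha,y-w)\|\le Kg/\sqrt m$. If $x$ lies outside the horizontal side of $\mathcal R$, then
$$n|x-\alpha|\le4\Lambda n(x-\alpha)^2/(\alpha\bar\alpha)\le4\Lambda g^2.$$
The quantity $|x-\alpha|$ bounds each of
$$|p_{ij}(x,w)-p_{ij}(\alpha,w)|,\qquad|r(x,w)|,\qquad|r(x,y)-r(x,w)-r(\alpha,y)|,$$
the last being the mass of a rectangle. If $y$ lies outside the vertical side, then $|y-w|\ge\omega\bar\omega/(8\Lambda)$ and the same argument applies. So (6) and (7) hold everywhere.

By (R1), $C(\alpha,w)-\alpha\beta=b(w-\omega)(1+O(t))$. Now (3), Proposition 6.1.3 and (20) give
$$P(\hat\omega\le w)=\Phi\big(z(1+O(|z|/\sqrt m))\big)+O(m^{-1/2})=\Phi(z)+O(m^{-1/2}).$$
Monotonicity extends the bound to $|z|>m^{1/4}$.

*Lower bound.* Since $\hat\omega\in[\omega-p_{21},\omega+p_{22}]$,
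$$\Delta_n(s_n)\ge\Phi\big(-\min(p_{21},p_{22})/s_n\big).$$
We have $b\min(p_{21},p_{22})\le16\Lambda p$. This is clear if $p$ is $p_{21}$ or $p_{22}$. Otherwise it follows from $\min(p_{21},p_{22})\le2\omega\bar\omega$ and (18). By (1), $\min(p_{21},p_{22})/s_n\le32\Lambda\sqrt m$.

*Optimality of the exponent.* In this paragraph the constants are absolute. Take (16) with $H'(v)=4|v-1/2|$. Let $\alpha=1/4$, $\omega=1/2+b$ and $\beta=H(\omega)$, where $0<b<1/8$. For $w\in[1/2,3/4]$,
$$C(\alpha,w)-\alpha\beta=b(w-\omega)+(w-\omega)^2/2.$$
The cell probabilities at these points are at least $c$, and $\nabla C$ is Lipschitz on $\{u<1/2\}$. So the level is regular for some $\Lambda$, conditions (6) and (7) hold with $\epsilon=K/\sqrt n$, and $|\sigma_w-\sigma|\le K|w-\omega|$. At $w=\omega+s_n$, for large $n$, Proposition 6.1.3 gives
$$P(\hat\omega\le w)-\Phi(1)\ge\Phi\Big(\frac\sigma{\sigma_w}\Big(1+\frac{s_n}{2b}\Big)\Big)-\Phi(1)-\frac K{\sqrt n}\ge\Big(\frac c{b^2}-\frac Kb\Big)\frac1{\sqrt n}.$$
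Choose $b$ so small that the last bracket exceeds 1. ∎

#### 6.2.4 Proof of Theorem 4.3.2

Constants may depend on $\Lambda$, $c_0$ and $Q$. The hypotheses give $p\asymp\alpha\beta$, so $m\to\infty$. By (R2), (18) and (20), $b\omega\asymp p$ and $s_n\asymp\omega/\sqrt m$.

Fix $z$ and let $w=\omega+zs_n$. By (10), the remainder in (8) at $(\alpha,w)$ satisfies $ER^2=O(\sqrt m)=o(n\sigma^2)$. By (R1), (18) and (19), $\operatorname{Var}(\xi_w-\xi)=O(p/\sqrt m)$. Hence
$$\sqrt n\big(\hat C(\alpha,w)-\alpha\beta\big)/\sigma=\mathbb G_n\xi/\sigma+z+o_P(1).$$
Monotonicity in $z$ gives $\hat\omega-\omega=-h\mathbb G_n\xi/b+o_P(s_n)$.

Next, let $q\le1/2$ with $nq\to\infty$. Doob's inequality for the martingale $\mathbb B_n(1,v)/\bar v$ shows that $\mathbb B_n(1,\cdot)$ oscillates by $o_P(\sqrt q)$ on any interval $q(1\pm o(1))$. If $\hat q/q\to1$ in probability, then also $V_{(\lceil n\hat q\rceil)}/q\to1$ in probability, by Chebyshev's inequality. The identity $V_{(k)}=k/n-h\mathbb B_n(1,V_{(k)})$ then gives
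$$V_{(\lceil n\hat q\rceil)}=\hat q-h\mathbb B_n(1,q)+o_P(\sqrt{q/n}).$$
Apply this with $\hat q=\hat\omega,\beta,\omega_-$, noting that $\sqrt{\omega/n}\le Ks_n$. The mean value theorem, the condition on $Q'$ and (13) give
$$\sqrt n\,\hat d(\hat\delta-\delta)=\mathbb G_n(\zeta_1-\zeta_2-\zeta_3)+o_P(\tau_1+\tau_2+\tau_3),$$
where $\tau_1=Q'(\omega)\sqrt p/b$, $\tau_2=\operatorname{sd}\zeta_2$ and $\tau_3=\operatorname{sd}\zeta_3$. For $q\in\{\beta,\omega_-\}$ we have $d\ge cqQ'(q)$ and $(\hat Q-Q)(q)=o_P(qQ'(q))$. Thus $\hat d/d\to1$ in probability.

It remains to rule out cancellation. Put $\tau=\operatorname{sd}(\zeta_1-\zeta_2-\zeta_3)$. For a small constant $c_1$, the two sets
$$\{U\le\alpha,\ (1-c_1)\omega<V\le\omega\},\qquad\{U\le\alpha,\ \omega<V\le(1+c_1)\omega\}$$
each have mass at least $c_1b\omega/2\ge cp$. The function $\zeta_1-\zeta_2-\zeta_3$ is constant on each of them, and the two values differ by $Q'(\omega)/b$. So $\tau_1\le K\tau$.

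By (18), $\operatorname{sd}\zeta_1\le K\tau_1$, and therefore $\operatorname{sd}(\zeta_2+\zeta_3)\le K\tau$. As $\zeta_2$ and $\zeta_3$ are nonnegatively correlated, $\tau_2,\tau_3\le K\tau$. Finally, $\sup|\zeta_i|\le K\tau_i/\sqrt{\alpha\beta}=o(\tau\sqrt n)$, so Lindeberg's theorem applies. ∎

#### 6.2.5 Proof of Proposition 3.2.1

Write $\operatorname{logit}x=\log(x/\bar x)$. Suppose that $\operatorname{logit}\partial_1C$ and $\operatorname{logit}\partial_2C$ have bounded derivatives with respect to $\operatorname{logit}u$ and $\operatorname{logit}v$ on the box $\mathcal R$ corresponding to $\Lambda=1$. On that box, $u\bar u\asymp\alpha\bar\alpha$ and $v\bar v\asymp\omega\bar\omega$. Also, $\partial_kC(1-\partial_kC)$ is comparable to its value at the centre. The chain rule then gives (R1). All four copulas are symmetric, so it suffices to examine $\partial_1C$.

*Independence.* Here $\partial_1C=v$, so the criterion holds. Also $p=\min(\alpha,\bar\alpha)\min(\beta,\bar\beta)$ and $b\omega\bar\omega=\alpha\beta\bar\beta\ge p/2$.

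*Student.* Let $T_\nu$ be the Student distribution function, $x=T_\nu^{-1}(u)$ and $y=T_\nu^{-1}(v)$. Then $\partial_1C=T_{\nu+1}(z)$, where $z$ is a constant multiple of $(y-\varrho x)/\sqrt{\nu+x^2}$. We have $(\operatorname{logit}T_\nu)'(x)\asymp1/(1+|x|)$ and
$$(1+|x|)|\partial_xz|+(1+|y|)|\partial_yz|\le K(1+|z|).$$
So the criterion holds everywhere.

For $v\le u=\alpha\le1/2$ we have $|x|\le|y|$. Hence $\beta_0\le\partial_2C(\alpha,v)\le1-\beta_0$ for some $\beta_0>0$. If $\beta\le\beta_0$, then $C(\alpha,\alpha)\ge\alpha\beta$, so $\omega\le\alpha$ and
$$b\ge\beta_0,\qquad\alpha\beta/(1-\beta_0)\le\omega\le\alpha\beta/\beta_0.$$
This gives (R2) and $p\asymp\alpha\beta$. For $\alpha\le\beta_0/2$ it also gives the separation required in Theorem 4.3.2.

*Clayton.* Here $\partial_1C=(1+t)^{-1-1/\theta}$ with $t=u^\theta(v^{-\theta}-1)$. Its logit is Lipschitz in $\log t$, and $\log t$ is Lipschitz in $(\operatorname{logit}u,\operatorname{logit}v)$. Moreover,
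$$(\alpha\beta/\omega)^\theta=1-\beta^\theta(1-\alpha^\theta),\qquad b=(\alpha\beta/\omega)^{1+\theta},\qquad\omega\le\beta.$$
For $\alpha,\beta\le1/2$ this gives $b\ge c$, hence (R2), and $p\asymp\omega-\alpha\beta\asymp\alpha\beta^{1+\theta}$.

*Gaussian.* Positive quadrant dependence gives $\alpha^2\le\omega\le\alpha$, and with it the formula for $m$. For small $\alpha$, the numbers $x=\Phi^{-1}(\alpha)$ and $y=\Phi^{-1}(\omega)$ thus satisfy $|x|\le|y|\le2|x|$. Both partial derivatives of $C$ are $\Phi$ applied to a linear form in the normal scores, and $(\operatorname{logit}\Phi)'(z)\asymp1+|z|$. So the criterion holds for both.

The function $g(t)=\varphi(t)\Phi\big((x-\varrho t)/\sqrt{1-\varrho^2}\big)$ is log-concave. From $\varphi(z)/\Phi(z)\le z^-+1$ and $|x|\le|y|$ we get, for small $\alpha$,
$$(\log g)'(y)\ge|y|/(1+\varrho)-K\ge|y|/3.$$
Therefore
$$p\le\alpha^2=\int_{-\infty}^yg(t)\,dt\le\frac{3b\varphi(y)}{|y|}\le Kb\omega,$$
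which gives (R2). ∎
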